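# Tight $T^{2/3}$ Bounds for Projection-free Online Optimization with Adversarial Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

With one linear optimization call per round, online convex optimization with adversarial constraints admits $\tilde O(T^{3/4})$ regret and cumulative constraint violation (CCV) (Sarkar et al., 2026). We study how far this can be improved when the costs and constraints are linear and chosen by an oblivious adversary.

On decision sets of Gaussian width $w$, we give a randomized one-call policy whose expected regret and expected CCV are $\tilde O(T^{2/3}+\sqrt{wT})$. Violations in different rounds are not allowed to cancel. The bound is $\tilde O(T^{2/3})$ on every polytope with $\exp(O(T^{2/3}))$ vertices, whatever its dimension. We construct such a polytope on which every policy suffers $\Omega(T^{2/3})$ CCV, even with zero costs. With $N$ linear constraints per round, the optimal rate on these sets is $\tilde\Theta(\min\{T^{2/3}\log^{1/6}(2N),\,T^{3/4}\})$.

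The policy replaces Frank–Wolfe steps by a particle that bounces off the oracle's replies. About $k$ bounces produce a feasible action whose error in any fixed direction is of order $1/k$, whereas sampling gives $1/\sqrt k$.

## 1 Introduction

In Constrained Online Convex Optimization (COCO), a learner commits to a point $x_t$ of a convex set $\mathcal X$ and then learns a cost $f_t$ and a constraint $g_t$. Given a benchmark $x^\star\in\mathcal X$ that satisfies every constraint, performance is measured by
$$
\mathrm{Regret}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^T g_t(x_t)^+ .
$$
A projection-free learner accesses $\mathcal X$ only through a linear optimization oracle.

Sarkar et al. (2026, Theorem 3.4) and, independently, Wang et al. (2025) bound both quantities by $\tilde O(T^{3/4})$ using one oracle call per round. Sarkar et al. also single out linear costs and constraints chosen by an oblivious adversary, motivated by problems such as online routing. Their perturbed-leader policy for this case (their Theorem 5.1) again has exponent $3/4$. It controls only the signed sum $\sum_t g_t(x_t)$, in which slack in one round offsets violation in another. This raises the question of what randomization can achieve for linear constraints when such offsets are forbidden.

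Three recent papers prove $\Omega(T^{3/4})$ regret bounds for projection-free learning, but they leave this question open. M. Sinha (2026) treats deterministic learners. Weibel et al. (2026) treat randomized learners in dimension $d\gtrsim T^{7/2}$. Aggarwal (2026) treats randomized learners in dimension $O(\sqrt T\log T)$, using losses that contain a Euclidean norm.

We show that the exponent for linear constraints is $2/3$ on a large class of decision sets, which includes the one used by Aggarwal. A combination of $k$ oracle replies can be forced to miss its target by $k^{-1/2}$ in Euclidean norm. A linear constraint fixed in advance sees only one component of that error, and this component can be reduced to order $1/k$. Appendix A compares the known results.

### 1.1 Our contributions

Let each cost and constraint be a maximum of at most $N$ affine functions, so that $N=1$ is the linear case. The notation $\tilde O$ hides powers of $\log T$ only.

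1. We give a policy with one oracle call per round whose expected regret and CCV are $\tilde O(T^{2/3}\log^{1/6}(2N)+\sqrt{wT})$ on sets of Gaussian width $w$ (Theorem 3.3). For $N=1$, this improves the exponent $3/4$ in every dimension $d\le T^{1-\delta}$, for any fixed $\delta>0$.

2. We prove that every randomized policy with $T$ oracle calls has expected CCV $\Omega(\min\{T^{2/3}\log^{1/6}(2N),T^{3/4}\})$ on a polytope of width at most $T^{1/3}$ (Theorem 4.1). Combining the two theorems with the bound of Sarkar et al. for large $N$, the minimax value of $\max\{\mathbb E\,\mathrm{Regret}_T,\mathbb E\,\mathrm{CCV}_T\}$ over sets of width at most $T^{1/3}$ is
$$
\tilde\Theta\Big(\min\big\{T^{2/3}\log^{1/6}(2N),\ T^{3/4}\big\}\Big).
$$

3. The upper bound rests on a new online linear optimization algorithm (Theorem 2.3). Its adversary may see the action before choosing the loss vector, provided that the vector comes from a fixed finite set. The learner need not know this set.

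## 2 Preliminaries: Online Linear Optimization with a Hidden Dictionary

We scale the diameter and the Lipschitz constants to one and move a known feasible point to the origin. Write $h(q)=\max_{x\in\mathcal X}\langle q,x\rangle$. Arithmetic over the reals is exact.

**Assumption 2.1 (Decision set).** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $1$. The learner knows a bound $w$ on its Gaussian width $\mathbb E h(Z)$, where $Z\sim\mathcal N(0,I_d)$.

One can always take $w=\sqrt d$. For a polytope with $V$ vertices one can take $w=\sqrt{2\log V}$.

**Assumption 2.2 (Oracle).** All other access to $\mathcal X$ is through a fixed Borel map $v:\mathbb R^d\to\mathcal X$ with $\langle q,v(q)\rangle=h(q)$.

The subgradient of $g_t^+$ at $x_t$ depends on $x_t$, even if $g_t$ is linear and fixed in advance. The usual perturbed-leader analysis therefore does not apply. However, the subgradient takes only two values.

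This motivates the following game. A finite subset $\mathcal A\ni0$ of the unit ball, the *dictionary*, is fixed before play. The learner knows only a number $L_0\ge\log(6|\mathcal A|)$. In round $t$, the adversary sees $x_t$ and then picks a loss vector $\nabla_t\in\mathcal A$.

### 2.1 The Bouncing Conditional Gradient Algorithm

Fix a centre $\theta\in\mathbb R^d$ and an integer $k\ge1$. A particle has position $q\in\mathbb R^d$ and momentum $(p,r)\in\mathbb R^d\times\mathbb R$. Put
$$
y=(\theta-q)/k^2,\qquad \rho=\langle p,v(q)\rangle+r .
$$
Its free motion solves the linear system
$$
\dot q=p,\qquad \dot p=y,\qquad \dot r=1 . \tag{1}
$$
At rate $\rho^+$ the particle *bounces*, which reflects its momentum:
$$
(p,r)\leftarrow(p,r)-\alpha\,(v(q),1),\qquad \alpha=\frac{2\rho}{1+\|v(q)\|^2}>0 . \tag{2}
$$
The Euclidean norm of $(ky,p,r)$ is unchanged by bounces and grows at rate at most $1$ between them. So the bounce rate is bounded on bounded time intervals, and the process is well defined. It is a variant of the bouncy particle sampler (see Appendix A).

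A *flight* from $(\theta,q)$ draws $(p,r)\sim\mathcal N(0,I_{d+1})$ and runs this process for time $k$. Let $(\alpha_j,v_j)$ be the coefficients and oracle replies at its bounces, and let $M=\sum_j\alpha_j$. The flight has two outputs:

- the action $x=M^{-1}\sum_j\alpha_jv_j\in\mathcal X$, with $x=0$ if there is no bounce;
- the position $q(\tau)$, where the independent time $\tau$ equals $k$ with probability $1/2$ and is otherwise uniform on $[0,k]$.

Adding up the changes of momentum gives
$$
Mx=\int_0^k y(s)\,ds+p(0)-p(k),\qquad M=k+r(0)-r(k). \tag{3}
$$
If the momentum stays close to a standard Gaussian, then $x$ is within $O(1/k)$ of the average of $y$ in any fixed direction. The point $y$ acts as a regularized leader and need not be feasible.

> **Algorithm 1: Bouncing Conditional Gradient**
>
> **Parameters:** $\Lambda=40\lceil\log_2(31T)\rceil^2$, $\ k=\lceil\max\{w,(TL_0/\Lambda)^{1/3}\}\rceil$, $\ n=\Lambda k$, $\ L=nk^2/T$.
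>
> Set $\theta_1=0$ and $\bar x_0=0$, and draw $q_1\sim\mathcal N(0,k^2I_d)$. For blocks $b=1,2,\dots$:
>
> 1. Simulate a flight from $(\theta_b,q_b)$ as in Appendix B.4, making at most one oracle call per round. Call its outputs $(\bar x_b,q_{b+1})$.
> 2. Meanwhile play $\bar x_{b-1}$. End the block once the simulation is complete and the block has lasted at least $n$ rounds.
> 3. Let $a_b$ be the loss vector of a uniformly random round among the first $n$ rounds of the block. Set $\theta_{b+1}=\theta_b-k\sqrt L\,a_b$.

**Theorem 2.3.** *For every dictionary, every adversary and every fixed $x^\star\in\mathcal X$, Algorithm 1 satisfies*
$$
\mathbb E\sum_{t=1}^T\langle\nabla_t,x_t-x^\star\rangle\le R:=206\sqrt{nT}.
$$

The proof is in Appendix B.

**Remark 2.4.** The proof does not require the particle to mix. A change of measure shows that abnormally large momentum must be accompanied by negative regret for the points $y$. This gain pays for the resulting errors in (3) and for blocks that run late.

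## 3 Projection-free COCO with Polyhedral Constraints

**Assumption 3.1 (Oblivious polyhedral adversary).** The sequence $(f_t,g_t)_{t\le T}$ is fixed before play. Each function is a maximum of at most $N$ affine functions whose slopes have norm at most $1$.

**Assumption 3.2 (Feasible benchmark).** The benchmark $x^\star\in\mathcal X$ satisfies $g_t(x^\star)\le0$ for all $t$.

The policy observes only $g_t(x_t)$ and the slope of one active piece of each of $f_t$ and $g_t$.

### 3.1 Algorithm Design and Analysis

We use surrogate costs of the kind introduced by Sinha and Vaze (2024). The multiplier is constant within an epoch, which keeps the dictionary small.

> **Algorithm 2: Projection-free polyhedral COCO**
>
> Let $L_0=\log(18TN^2)$, and let $R$ be as in Theorem 2.3. For epochs $j=0,1,\dots$:
>
> 1. Start a fresh copy of Algorithm 1 with horizon $T$ and play its actions.
> 2. Feed it the subgradient of $\hat f_t=2^{-j-1}(f_t+2^jg_t^+)$ at $x_t$ formed from the observed slopes. Use slope $0$ for $g_t^+$ when $g_t(x_t)\le0$.
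> 3. End the epoch when the violation accumulated in it reaches $4R$.

**Theorem 3.3.** *Let $T\ge2$. Under Assumptions 2.1, 2.2, 3.1 and 3.2, Algorithm 2 makes at most one oracle call per round and satisfies*
$$
\mathbb E\,\mathrm{Regret}_T\le2R,\qquad \mathbb E\,\mathrm{CCV}_T\le(4R+3)\big(1+\lceil\log_2T\rceil\big),
$$
*where $R=O\big(T^{2/3}\log^{2/3}(T)\log^{1/6}(NT)+\sqrt{wT}\log T\big)$.*

### 3.2 The Regret Decomposition Inequality

Let $\pi_j$ be the probability that epoch $j$ starts. Let $T_j$, $\mathrm{Reg}_j$ and $Q_j$ be its length, regret and violation, all equal to zero if it never starts.

The possible subgradients in epoch $j$, together with $0$, form a deterministic subset of the unit ball. Its size is at most $1+TN(N+1)\le3TN^2$. Condition on the history before the epoch, pad its loss vectors with zeros up to length $T$, and apply Theorem 2.3. Since $\hat f_t$ is convex and $g_t(x^\star)^+=0$,
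$$
\mathbb E\,\mathrm{Reg}_j+2^j\,\mathbb EQ_j\le2^{j+1}R\,\pi_j . \tag{4}
$$
The stopping rule gives
$$
\mathbb EQ_j\ge4R\,\pi_{j+1}. \tag{5}
$$

### 3.3 Regret and CCV Bound

By (4) and (5), $\mathbb E\,\mathrm{Reg}_j\le2^{j+1}R\pi_j-2^{j+2}R\pi_{j+1}$. There are at most $T$ epochs, so the sum telescopes to $\mathbb E\,\mathrm{Regret}_T\le2R$.

Lipschitz continuity gives $\mathrm{Reg}_j\ge-T_j$ and $g_t(x_t)\le1$. In particular $Q_j\le4R+1$. For $j\ge1$, (4) and (5) yield
$$
\mathbb EQ_j\le\tfrac12\mathbb EQ_{j-1}+2^{-j}\,\mathbb ET_j .
$$
Let $j_0=\lceil\log_2T\rceil$ and $\Sigma=\sum_{j\ge j_0}\mathbb EQ_j$. Summing over $j\ge j_0$ gives $\Sigma\le\frac12(4R+1)+\frac12\Sigma+1$, so $\Sigma\le4R+3$. The first $j_0$ epochs contribute at most $j_0(4R+1)$. The order of $R$ follows from the parameters of Algorithm 1. This proves Theorem 3.3. ∎

**Remark 3.4.** Taking $g_t=0$ and $N=2$ gives expected regret $\tilde O(T^{2/3}+\sqrt{wT})$ for unconstrained projection-free learning with the hinge loss or the absolute loss.

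## 4 A Matching Lower Bound

We now allow any measurable randomized policy that knows $d,T,N,w$, sees each function in full after playing, and makes at most $T$ oracle calls in total. Its computation is unrestricted. We call it *admissible* if it plays points of $\mathcal X$ almost surely on every instance satisfying our four assumptions. Algorithm 2 is admissible.

**Theorem 4.1.** *There are constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $N\ge1$ and $w\ge T^{1/3}$. There are a polytope of dimension $O(T^{2/3})$ with $\exp(O(T^{2/3}))$ vertices, and an oracle for it, such that every admissible policy has*
$$
\mathbb E\,\mathrm{CCV}_T\ge c\min\big\{T^{2/3}\log^{1/6}(2N),\ T^{3/4}\big\}
$$
*on some instance over this polytope that satisfies the four assumptions and has zero costs.*

### 4.1 The Construction

Set
$$
\nu=\min\{1+\lfloor\log_2N\rfloor,\lfloor\sqrt T\rfloor\},\qquad m=\lceil T^{2/3}\nu^{-1/3}\rceil,\qquad \epsilon=(m+1)^{-1/2}.
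$$
Let $K$ be the least multiple of $\nu$ with $K\ge144T/m$. Since $\nu^2\le T$,
$$
m+1\le3T^{2/3}\nu^{-1/3},\qquad K\le145(T\nu)^{1/3}. \tag{6}
$$

As in Aggarwal (2026), the decision set is a product of a cube and a probability simplex:
$$
\mathcal X=[-\epsilon,\epsilon]^{m+1}\times\Delta_K,\qquad x=(c_0,\dots,c_m;z).
$$
The oracle returns the first maximizing vertex in a fixed order. The learner is given one vertex $v_0$.

This set has diameter $\sqrt6$ and width at most $\sqrt{m+1}+\sqrt{2\log K}$. At the end we translate $v_0$ to the origin and shrink the set by a factor of $3$, keeping the slopes of the constraints. This divides violations by $3$. For large $T$, it also ensures Assumption 2.1 with width at most $T^{1/3}$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. Partition $[K]$ into sets $I_1,\dots,I_\nu$ of equal size. There are $m$ phases of $\lfloor T/m\rfloor$ rounds each, and $g_t=0$ in the remaining rounds. In each round of phase $i$, a fresh fair coin selects one of two constraints:
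$$
g^{\rm cube}(x)=\frac12\sum_{a=1}^{i}\frac{\epsilon-\sigma_{i+1-a}\,c_{i+1-a}}{a},
\qquad
g^{\rm simp}(x)=\frac1{\sqrt K}\Big(D_1+\sum_{l=2}^{\nu}|D_l|\Big).
$$
Here $D_l=\sum_{j\in I_l}\xi_j(z_j-1/K)$, and the uniform signs $\xi_j$ are drawn afresh in each round.

The first constraint is affine and nonnegative on $\mathcal X$. The second has $2^{\nu-1}\le N$ affine pieces. All slopes have norm at most $1$. Every piece vanishes at both points
$$
x^\pm=(\pm\epsilon,\epsilon\sigma_1,\dots,\epsilon\sigma_m;\mathbf 1/K),
$$
so both are feasible benchmarks.

### 4.2 The Actions Available to a Policy

Without constraints, a policy that is always feasible must play in the convex hull of the points it has seen. In COCO this can fail, because Assumption 3.2 also carries information about $\mathcal X$. The unused coordinate $c_0$ limits the value of that information.

**Lemma 4.2.** *Let $S_t$ consist of $v_0$ and the replies received before $x_t$ is played. Almost surely, for one of the two signs,*
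$$
x_t=\beta_tu_t+(1-\beta_t)x^\pm\quad\text{with }u_t\in\operatorname{conv}S_t\text{ and }\beta_t\in[1/2,1].
$$

*Proof.* Fix $\sigma$ and the constraints. For a set $S\ni v_0$ of vertices, let $\mathcal X_S^\pm=\operatorname{conv}(S\cup\{x^\pm\})$. Its oracle returns the first maximizer in the list formed by $S$, in the original order, followed by $x^\pm$. Each of these subsets of $\mathcal X$ gives a valid instance. There are finitely many, so for almost every random seed the policy is feasible on all of them.

Fix such a seed and take $S=S_t$. Every reply received on $\mathcal X$ before $x_t$ is also the reply to the same query on $\mathcal X_S^\pm$. The runs therefore agree up to and including $x_t$, so $x_t\in\mathcal X_S^+\cap\mathcal X_S^-$.

If $x_t$ has $c_0\le0$, write $x_t=\beta u+(1-\beta)x^+$ with $u\in\operatorname{conv}S$. Then $0\ge c_0\ge-\beta\epsilon+(1-\beta)\epsilon$, so $\beta\ge1/2$. If $c_0>0$, use $x^-$ in the same way. ∎

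Since all pieces vanish at $x^\pm$, both types of constraint satisfy
$$
g(x_t)^+=\beta_t\,g(u_t)^+\ge\tfrac12g(u_t)^+ . \tag{7}
$$

### 4.3 Expected Violation

*Proof of Theorem 4.1.* List $v_0$ and the oracle replies, counting $v_0$ as received in phase $1$. There are at most $2T$ entries. For $a\ge0$, call an entry received in phase $i$ *useful in phase $i+a$* if its signs disagree with $\sigma$ on at most $a/4$ of the coordinates $i+1,\dots,i+a$.

Those coordinates of $\sigma$ are independent of the history when the entry is received. By Hoeffding's inequality, the entry is useful in phase $i+a$ with probability at most $e^{-a/8}$. Since $\sum_{a\ge0}e^{-a/8}\le9$, the expected number of useful (entry, phase) pairs is at most $18T$. So the expected number of phases with more than $K/4$ useful entries is at most $72T/K\le m/2$.

Call a round *poor* if at most $K/4$ of the entries received before its action are useful in its phase. The expected number of poor rounds is at least $\frac m2\lfloor T/m\rfloor\ge T/4$.

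Condition on $\sigma$, the seed and the history before $g_t$ is drawn, and suppose that round $t$ is poor. Write $u_t$ as a convex combination of the available entries. This can be done without looking at the current coin or the current signs $\xi$.

*Case 1: entries that are not useful carry weight at least $1/2$.* Such an entry, received $a\ge1$ phases ago, disagrees with $\sigma$ on more than $a/4$ of the latest $a$ coordinates. Each disagreement contributes at least $\epsilon/a$ to $g^{\rm cube}$. Hence $g^{\rm cube}(u_t)\ge\epsilon/8$.

*Case 2: useful entries carry weight more than $1/2$.* The simplex part $z$ of $u_t$ then has mass at least $1/2$ on at most $K/4$ coordinates. Hence $\|z-\mathbf 1/K\|_1\ge1/2$. Khintchine's inequality $\mathbb E|\sum_j\xi_jb_j|\ge\|b\|_2/\sqrt3$ and Cauchy–Schwarz give
$$
\sum_{l=1}^\nu\mathbb E|D_l|\ge\sqrt{\frac{\nu}{3K}}\,\|z-\mathbf 1/K\|_1\ge\frac14\sqrt{\frac\nu K}.
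$$
The variable $D_1$ is symmetric and independent of the other $D_l$. Therefore
$$
\mathbb E\,g^{\rm simp}(u_t)^+\ge\frac1{2\sqrt K}\sum_l\mathbb E|D_l|\ge\frac{\sqrt\nu}{8K}.
$$

Taking the coin and (7) into account, each poor round has expected violation at least $\frac1{32}\min\{\epsilon,\sqrt\nu/K\}$. After rescaling, (6) gives
$$
\mathbb E\,\mathrm{CCV}_T\ge\frac T{384}\min\Big\{\epsilon,\frac{\sqrt\nu}K\Big\}\ge\frac{T^{2/3}\nu^{1/6}}{384\cdot145}.
$$
The random constraint sequence is independent of the policy's seed, so some fixed sequence attains this bound. ∎

The improvement to $T^{2/3}$ needs both a randomized learner and an oblivious adversary.

**Corollary 4.3.** *With one linear constraint per round and $d=O(\sqrt T)$, an adversary who sees $x_t$ before choosing $g_t$ can force expected CCV $\Omega(T^{3/4})$. Against a deterministic policy, an oblivious adversary can do the same.*

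*Proof.* Turn an admissible policy for $N=1$ into a policy for $N=2^{\lfloor\sqrt T\rfloor}$ by passing it only the pieces active at $x_t$. On any valid instance there are finitely many sequences of pieces, and each is a valid instance with $N=1$. The new policy is therefore admissible, and it has the same violation. Apply Theorem 4.1. Here $\nu=\lfloor\sqrt T\rfloor$, so $d=O(\sqrt T)$ by (6). For a deterministic policy, the active pieces can be computed before play. ∎

## 5 Conclusion

On sets of Gaussian width at most $T^{1/3}$, the exponent $3/4$ of Sarkar et al. (2026) can be lowered to $2/3$ for oblivious linear constraints, and no further. It returns to $3/4$ when the logarithm of the number of constraints per round reaches about $\sqrt T$.

We have not determined the optimal rate for widths much smaller or much larger than $T^{1/3}$. Some restriction on the set is necessary, by the high-dimensional regret bound of Weibel et al. (2026). Our policy plays convex combinations of oracle replies, so it does not cover the discrete actions of the perturbed-leader policy of Sarkar et al.

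## References

- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- V. Aggarwal. Sharp oracle–regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
- N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC, 2018.
- J. Bierkens, S. Grazzi, K. Kamatani and G. Roberts. The Boomerang sampler. ICML, 2020.
- A. Bouchard-Côté, S. Vollmer and A. Doucet. The bouncy particle sampler. JASA, 2018.
- P. Brémaud. *Point Processes and Queues*. Springer, 1981.
- D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. SIAM J. Optim., 2016.
- D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT, 2022.
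- D. Garber and B. Kretzu. Projection-free online convex optimization with time-varying constraints. arXiv:2402.08799, 2024.
- E. Hazan and S. Kale. Projection-free online learning. ICML, 2012.
- E. Hazan and E. Minasyan. Faster projection-free online learning. COLT, 2020.
- C. Jarzynski. Nonequilibrium equality for free energy differences. Phys. Rev. Lett., 1997.
- P. Lewis and G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. Naval Res. Logist. Q., 1979.
- Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. ITCS, 2022.
- E. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. Phys. Rev. E, 2012.
- V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.
- T. Sagawa and M. Ueda. Generalized Jarzynski equality under nonequilibrium feedback control. Phys. Rev. Lett., 2010.
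- D. Sarkar, A. Chakrabartty, S. Supantha, P. Dey and A. Sinha. Projection-free algorithms for online convex optimization with adversarial constraints. AISTATS, 2026. arXiv:2501.16919.
- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
- M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Y. Wang, Y. Wan and L. Zhang. Revisiting projection-free online learning with time-varying constraints. arXiv:2501.16046, 2025.
- J. Weibel, P. Gaillard, W. Koolen and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

# Appendix

## A Related Work

| Reference | Regret | CCV | Setting |
|---|---|---|---|
| Garber and Kretzu (2024) | $\tilde O(T^{3/4})$ | $O(T^{7/8})$ | convex |
| Wang et al. (2025); Sarkar et al. (2026) | $\tilde O(T^{3/4})$ | $\tilde O(T^{3/4})$ | convex |
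| Sarkar et al. (2026) | $O(T^{3/4})$ | $O(T^{3/4})$, signed | linear, oblivious, discrete actions |
| M. Sinha (2026) | $\Omega(T^{3/4})$ | – | linear, deterministic, $d=2T-1$ |
| Weibel et al. (2026) | $\Omega(T^{3/4})$ | – | linear, randomized, $d\gtrsim T^{7/2}$ |
| Aggarwal (2026) | $\Omega(T^{3/4})$ | – | convex, randomized, $d=O(\sqrt T\log T)$ |
| **This paper** | $\tilde O(T^{2/3})$ | $\tilde\Theta(T^{2/3})$ | linear, oblivious, width at most $T^{1/3}$ |

*Table 1: Results with $O(T)$ linear optimization calls.*

**Projection-free OCO.** The $T^{3/4}$ regret bound is due to Hazan and Kale (2012). Perturbed leaders give $O(d^{1/4}\sqrt T)$ for linear losses (Abernethy et al., 2014) and $O(\sqrt d\,T^{2/3})$ for smooth losses (Hazan and Minasyan, 2020). Neither result covers the nonsmooth function $g_t^+$. Garber and Hazan (2016) obtain $\sqrt T$ regret on polytopes, with factors that depend on the dimension and geometry. Such bounds are preferable in fixed dimension. Spreading an update over a block of rounds is standard; see Garber and Kretzu (2022).

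**Discrepancy.** That a sparse combination can have error about $1/k$ in each fixed direction is suggested by subgaussian vector balancing (Bansal et al., 2018) and its connection with approximate Carathéodory bounds (Reis and Rothvoss, 2022). Those arguments sparsify a given convex combination, which our learner cannot afford to compute. Keeping a discrepancy vector subgaussian, or exactly Gaussian, is an idea of Alweiss et al. (2021) and Liu et al. (2022). Our momentum plays the role of that vector.

**Sampling.** The bouncy particle sampler is due to Peters and de With (2012) and Bouchard-Côté et al. (2018). Harmonic motion between bounces appears in Bierkens et al. (2020). Lemma B.4 is the usual invariance property, which we prove because $h$ is nonsmooth. The change of measure in Lemma B.2 follows Jarzynski (1997), and charging for the information used by feedback follows Sagawa and Ueda (2010). What we add is the use of the bounce coefficients as a feasible action, together with the coordinate $r$, which controls both their sum and their number.

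### A.1 Relation to Aggarwal (2026)

The product of a cube and a simplex, the phase structure, and the comparison with smaller decision sets all appear in Aggarwal's regret lower bound. The $T^{3/4}$ end of Theorem 4.1 is the CCV counterpart of that result.

Our proof differs in three ways. Random linear tests replace the Euclidean norm, which gives the dependence on $N$ and the exponent $2/3$ at $N=1$. The harmonic weights in $g^{\rm cube}$ let each phase use a single coordinate. Finally, Lemma 4.2 accounts for the information carried by the promise of a feasible benchmark.

## B Proofs for the Bouncing Conditional Gradient Algorithm

### B.1 Proof of Theorem 2.3

Each round contributes at most $1$, so the theorem is trivial if $n>T$. Assume $n\le T$. The parameters then satisfy
$$
w\le k\le T,\qquad L\ge L_0>1,\qquad B:=\lceil T/n\rceil\le2T/n .
$$
Continue the game with zero loss vectors after round $T$ until $B$ blocks are complete.

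For a compact set $S$, write $\|p\|_S=\max_{u\in S}|\langle u,p\rangle|$. We measure the size of a momentum by
$$
\chi(p,r)=\max\{|r|,\ \|p\|_{\mathcal A},\ \|p\|_{\mathcal X}-2w\}\ge0 .
$$
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d+1}$. The function $\|p\|_{\mathcal X}$ is $1$-Lipschitz and at most $h(p)+h(-p)$, so its mean under $\gamma$ is at most $2w$. Gaussian concentration and a union bound give $\gamma(\chi>u)\le(2|\mathcal A|+3)e^{-u^2/2}$ for $u\ge0$. Integrating this tail, and then using Jensen's inequality,
$$
\mathbb E_\gamma e^{\chi^2/4}\le2|\mathcal A|+4\le e^L,\qquad \mathbb E_\gamma\chi^2\le4L . \tag{8}
$$

For a flight, write $\chi(s)=\chi(p(s),r(s))$ and
$$
\Gamma=\chi(0)+\chi(k)+\frac1k\int_0^k\chi(s)\,ds .
$$
Let $\Gamma_b$ be this quantity for flight $b$. Let $y_b=(\theta_b-q_{b+1})/k^2$, which is the value of $y$ at time $\tau$ in that flight. We use three lemmas.

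**Lemma B.1 (Accuracy).** *In every flight, for all $s,s'\in[0,k]$,*
$$
\|y(s)-y(s')\|_{\mathcal A}\le\Gamma/k,\qquad\|x-y(s)\|_{\mathcal A}\le2\Gamma/k .
$$

**Lemma B.2 (Regret and momentum).**
$$
k\sqrt L\sum_{b=1}^B\mathbb E\langle a_b,y_b-x^\star\rangle+\frac1{24}\sum_{b=1}^B\mathbb E\,\Gamma_b^2\le\frac32k^2+3BL .
$$

**Lemma B.3 (Oracle calls).** *From any $(\theta,q)$, a flight can be sampled exactly using an almost surely finite number $C$ of oracle calls, where*
$$
\mathbb E\min\{T,(C-n)^+\}\le\Lambda(1+\mathbb E\Gamma).
$$

Block $b$ has $(C_b-n)^+$ rounds beyond its first $n$, where $C_b$ is its number of calls. We charge $1$ for each such round within the horizon. The vector $na_b$ is an unbiased estimate of the sum of the first $n$ loss vectors. Lemma B.3 therefore gives
$$
\mathbb E\sum_{t=1}^T\langle\nabla_t,x_t-x^\star\rangle\le\Lambda\sum_{b=1}^B\mathbb E\big[k\langle a_b,\bar x_{b-1}-x^\star\rangle+1+\Gamma_b\big]. \tag{9}
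$$

For $b\ge2$, flight $b$ starts at $y(0)=y_{b-1}-\sqrt L\,a_{b-1}/k$. By Lemma B.1,
$$
k\|\bar x_{b-1}-y_b\|_{\mathcal A}\le2\Gamma_{b-1}+\sqrt L+\Gamma_b .
$$
For $b=1$, the left side is at most $\|q_1/k\|_{\mathcal A}+\Gamma_1$, and $\mathbb E\|q_1/k\|_{\mathcal A}\le2\sqrt L$ by (8).

Hence the sum over $b$ in (9) is at most
$$
\sum_{b=1}^B\mathbb E\big[k\langle a_b,y_b-x^\star\rangle+4\Gamma_b+3\sqrt L\big].
$$
By Lemma B.2, this is at most
$$
\frac{3k^2}{2\sqrt L}+6B\sqrt L+\sum_{b=1}^B\mathbb E\Big[4\Gamma_b-\frac{\Gamma_b^2}{24\sqrt L}\Big]\le\frac{3k^2}{2\sqrt L}+102B\sqrt L ,
$$
because the bracket never exceeds $96\sqrt L$. Finally, $\Lambda k^2/\sqrt L=\sqrt{nT}$ and $\Lambda B\sqrt L\le2\sqrt{nT}$. So (9) is at most $206\sqrt{nT}$. ∎

### B.2 Proof of Lemma B.1

The path $y$ is continuous, and $\dot y=-p/k^2$ between bounces. Thus $\|y(s)-y(s')\|_{\mathcal A}\le k^{-2}\int_0^k\chi$, which gives the first claim.

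Let $\bar y=k^{-1}\int_0^ky$. By (3),
$$
k(x-\bar y)=(r(k)-r(0))\,x+p(0)-p(k).
$$
Since $\|x\|\le1$, we get $k\|x-\bar y\|_{\mathcal A}\le2\chi(0)+2\chi(k)$. Adding $k\|\bar y-y(s)\|_{\mathcal A}\le k^{-1}\int_0^k\chi$ gives the second claim. ∎

### B.3 Proof of Lemma B.2

Let $\varphi_\theta$ be the density of $\mathcal N(\theta,k^2I_d)$, and define the finite measure
$$
\mu_\theta(dq)=e^{-h(q)}\varphi_\theta(q)\,dq .
$$
Write $\omega=(q,p,r)$ for the state of the particle.

**Lemma B.4.** *For the process (1)–(2), every $s\ge0$ and every Borel $F\ge0$,*
$$
\int\mathbb E\big[F(\omega(s))\mid\omega(0)=\omega\big]\,(\mu_\theta\otimes\gamma)(d\omega)\le\int F\,d(\mu_\theta\otimes\gamma).
$$

*Proof.* The density of $\mu_\theta\otimes\gamma$ is proportional to $e^{-H}$, where
$$
H=h(q)+\frac{\|q-\theta\|^2}{2k^2}+\frac{\|p\|^2+r^2}2 .
$$
Along free motion, $h(q(\cdot))$ is locally Lipschitz. Wherever it is differentiable, its derivative is $\langle v(q),p\rangle$, because $v(q)$ is a subgradient of $h$ at $q$. Hence $\dot H=\rho$ almost everywhere.

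Free motion preserves Lebesgue measure. For each $q$, formula (2) defines an orthogonal reflection of $(p,r)$, whatever the sign of $\rho$. It therefore preserves both Lebesgue measure and $H$, and it changes $\rho$ to $-\rho$.

Fix $0<s_1<\dots<s_J<s$, and consider paths that move freely and are reflected exactly at these times. The map $\omega(0)\mapsto\omega(s)$ is a measure-preserving bijection. Along such a path, $H(\omega(s))-H(\omega(0))=\int_0^s\rho$. Writing $\rho^-=(-\rho)^+$, we obtain
$$
e^{-H(\omega(0))}\,e^{-\int_0^s\rho^+}\prod_j\rho^+(s_j-)
=e^{-H(\omega(s))}\,e^{-\int_0^s\rho^-}\prod_j\rho^-(s_j+).
$$
The left side is the unnormalized joint density of the initial state and the bounce times. On the right, the factor after $e^{-H(\omega(s))}$ is the density of the bounce times of a process that runs backwards from $\omega(s)$ and reflects at rate $\rho^-$. Integrated over the times and summed over $J$, that factor is at most $1$.

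Multiply both sides by $F(\omega(s))$, change variables from $\omega(0)$ to $\omega(s)$, and integrate and sum using Tonelli's theorem. ∎

Let $\mathbb E_{\theta,q}$ denote expectation over a flight from $(\theta,q)$. Average Lemma B.4 over $\tau$ and use (8). For every Borel $F\ge0$ on $\mathbb R^d$,
$$
\int\mathbb E_{\theta,q}\big[e^{\chi(\tau)^2/4}F(q(\tau))\big]\,\mu_\theta(dq)\le e^L\int F\,d\mu_\theta . \tag{10}
$$

Let $\chi_b$ be the value of $\chi(\tau)$ in flight $b$, and define
$$
W_b=e^{-h(q_1)}\prod_{i=1}^be^{\chi_i^2/4}\,\frac{\varphi_{\theta_{i+1}}(q_{i+1})}{\varphi_{\theta_i}(q_{i+1})}.
$$
Fix a deterministic sequence in $\mathcal A^B$, and let $\theta'_1,\dots,\theta'_{B+1}$ be the centres it generates. Let $\mathcal E_b$ be the event that $a_1,\dots,a_b$ agree with this sequence. We claim that, for all Borel $F\ge0$,
$$
\mathbb E\big[W_b\mathbf 1_{\mathcal E_b}F(q_{b+1})\big]\le e^{bL}\int F\,d\mu_{\theta'_{b+1}} . \tag{11}
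$$

For $b=0$, this holds with equality. For $b\ge1$, put
$$
\tilde F=F\,\frac{\varphi_{\theta'_{b+1}}}{\varphi_{\theta'_b}},\qquad \hat F(q)=\mathbb E_{\theta'_b,q}\big[e^{\chi(\tau)^2/4}\tilde F(q(\tau))\big].
$$
Since $\mathcal E_b\subseteq\mathcal E_{b-1}$, the random variable in (11) is at most $W_{b-1}\mathbf 1_{\mathcal E_{b-1}}e^{\chi_b^2/4}\tilde F(q_{b+1})$. Flight $b$ uses fresh randomness, so the expectation of this bound is $\mathbb E[W_{b-1}\mathbf 1_{\mathcal E_{b-1}}\hat F(q_b)]$. The induction hypothesis and (10) bound it by
$$
e^{bL}\int\tilde F\,d\mu_{\theta'_b}=e^{bL}\int F\,d\mu_{\theta'_{b+1}} .
$$
This proves (11).

Since $h(q)\ge\langle q,x^\star\rangle$ and $\|x^\star\|\le1$, we have $\mu_\theta(\mathbb R^d)\le\exp(-\langle\theta,x^\star\rangle+k^2/2)$. Apply (11) with $b=B$ and the constant function $F=e^{\langle\theta'_{B+1},x^\star\rangle}$. Summing over the at most $e^{BL}$ sequences gives
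$$
\mathbb E\big[W_B\,e^{\langle\theta_{B+1},x^\star\rangle}\big]\le e^{2BL+k^2/2}. \tag{12}
$$

We apply Jensen's inequality to (12). All variables involved have finite moments, because the norm of $(ky,p,r)$ grows by at most $k$ during a flight. We have $\mathbb Eh(q_1)\le kw\le k^2$, $\ \theta_{B+1}=-k\sqrt L\sum_ba_b$, and
$$
\log\frac{\varphi_{\theta_{b+1}}(q_{b+1})}{\varphi_{\theta_b}(q_{b+1})}=k\sqrt L\,\langle a_b,y_b\rangle-\frac L2\|a_b\|^2 .
$$
It follows that
$$
k\sqrt L\sum_b\mathbb E\langle a_b,y_b-x^\star\rangle+\frac14\sum_b\mathbb E\chi_b^2\le\frac32k^2+\frac52BL . \tag{13}
$$

By Cauchy–Schwarz, $\Gamma^2\le3\big(\chi(0)^2+\chi(k)^2+k^{-1}\int_0^k\chi^2\big)$. The initial momentum has law $\gamma$, and $\tau$ is independent of the path. So (8) and the law of $\tau$ give $\mathbb E\Gamma_b^2\le12L+6\,\mathbb E\chi_b^2$. Substituting into (13) proves Lemma B.2. ∎

### B.4 Proof of Lemma B.3

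We sample the bounces by thinning (Lewis and Shedler, 1979). This requires an upper bound on the bounce rate that is cheap to compute and not too loose.

**A curvature bound.** Four oracle calls determine $\|y(0)\|_{\mathcal X}$ and $\|p(0)\|_{\mathcal X}$. During the flight we maintain
$$
\kappa=\|y(0)\|_{\mathcal X}+\frac1k\Big(\|p(0)\|_{\mathcal X}+\sum_{\text{bounces so far}}\alpha_j\Big).
$$
For $u\in\mathcal X$, free motion rotates the planar vector $(\langle u,y\rangle,\langle u,p\rangle/k)$. A bounce changes its length by at most $\alpha_j/k$. Along the free continuation of the current state we therefore have
$$
\|y\|_{\mathcal X}\le\kappa,\qquad\|p\|_{\mathcal X}\le k\kappa . \tag{14}
$$

Next we bound $\kappa$. We have $\|p(s)\|_{\mathcal X}\le2k+\chi(s)$, and (3) gives $M\le k+\Gamma$. Using (3) again, together with $\dot y=-p/k^2$,
$$
k\|y(0)\|_{\mathcal X}\le M+\|p(0)\|_{\mathcal X}+\|p(k)\|_{\mathcal X}+\frac1k\int_0^k\|p\|_{\mathcal X}\le7k+2\Gamma .
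$$
So throughout the flight
$$
k\kappa\le10k+4\Gamma . \tag{15}
$$

**The envelope.** Start a new *segment* at every integer time and after every bounce. With $J$ bounces there are at most $k+J$ segments. At the start of a segment, consider the free motion up to the next integer time. Measure time $s$ from the start of the segment, so that $0\le s\le1$.

By (14), the function $s\mapsto\langle u,q(s)\rangle+\kappa s^2/2$ is convex for every $u\in\mathcal X$. The number $\langle v(q(s)),p(s)\rangle+\kappa s$ is a subgradient of the maximum of these functions, so it is nondecreasing in $s$. Since $r$ also increases,
$$
\psi(s)=1+(\rho(s)+\kappa s)^+
$$
is nondecreasing. It satisfies $\rho^+\le\psi\le1+\kappa+\rho^+$, and each value of $\psi$ costs one oracle call.

Evaluate $\psi$ at both ends of the interval. Recursively bisect every interval $[s,s']$ for which
$$
\psi(s')>2\psi(s)\quad\text{and}\quad(s'-s)\psi(s')>1 .
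$$
This terminates because $\psi$ is bounded. On each final interval $[s,s']$, set $\bar\rho=\psi(s')\ge\rho^+$.

Generate proposals in increasing order of time at rate $\bar\rho$. For each proposal make one oracle call, and accept with probability $\rho^+/\bar\rho$. The first accepted proposal is a bounce and ends the segment. This produces exactly the law of the flight.

**Cost of the envelope.** Suppose that $\Gamma\le T$. Bounces decrease $r$, so $r\le\Gamma+k$ along every free continuation considered above. By (14) and (15),
$$
1\le\psi\le1+2k\kappa+\Gamma+k\le22k+9\Gamma\le31T .
$$
Let $\ell_0=\lceil\log_2(31T)\rceil\ge5$ and $\ell=2+\ell_0^2$.

Only intervals longer than $1/(31T)$ are bisected, so bisections occur at no more than $\ell_0$ depths. At each depth at most $\ell_0$ intervals are bisected, because $\psi$ more than doubles across each of them. Each envelope therefore costs at most $\ell$ calls and has at most $\ell$ final intervals.

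On a final interval, either $\bar\rho\le2\psi$ or the integral of $\bar\rho$ is at most $1$. Let $P$ be the total number of proposals, and take integrals along the realized flight. On the event $\Gamma\le T$,
$$
C\le4+\ell(k+J)+P,\qquad\int\bar\rho\le2\Big(11k+4\Gamma+\int\rho^+\Big)+\ell(k+J). \tag{16}
$$

**Counting bounces and proposals.** We use the exponential supermartingale of a point process (Brémaud, 1981, Chapter VI). If the points $s_j$ have bounded predictable intensity $\lambda$, and $\phi$ is bounded and predictable, then
$$
\mathbb E\exp\Big(\sum_j\phi(s_j)-\int(e^\phi-1)\lambda\Big)\le1 .
$$
Given the initial state, the intensities of both bounces and proposals are bounded. We apply the inequality three times, without conditioning on $\Gamma$.

1. For bounces, take $\phi(s)=1-\rho(s-)$. We have $\rho^+(e^{1-\rho}-1)\le1$ and $\alpha_j\ge\rho(s_j-)$. Hence $\mathbb E\,e^{J-M-k}\le1$.
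2. For bounces, take $\phi=-1$. Since $1-e^{-1}\ge\frac12$, we get $\mathbb E\,e^{\frac12\int\rho^+-J}\le1$.
3. For proposals, take $\phi=1$. Since $e-1\le2$, we get $\mathbb E\,e^{P-2\int\bar\rho}\le1$.

Let $\zeta$ be the sum of the positive parts of these three exponents. Since $u^+\le e^u$, we have $\mathbb E\zeta\le3$. Put $U=k+\Gamma+\zeta$. From $M\le k+\Gamma$ we obtain
$$
k+J\le3U,\qquad\int\rho^+\le2J+2\zeta\le4U .
$$

If $\Gamma\le T$, then (16) gives $\int\bar\rho\le(30+3\ell)U$, and so $P\le(61+6\ell)U$. Consequently
$$
C\le(9\ell+65)U=(9\ell_0^2+83)U\le\frac\Lambda3U .
$$
Since $n=\Lambda k$, this implies $(C-n)^+\le\frac\Lambda3(\Gamma+\zeta)$.

If $\Gamma>T$, then $\min\{T,(C-n)^+\}\le\Gamma$. In both cases
$$
\min\{T,(C-n)^+\}\le\frac\Lambda3(\Gamma+\zeta).
$$
Taking expectations completes the proof. ∎
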